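# Packet dropouts cost one more hub than latencies: critical step-sizes for distributed equilibrium computation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies projected gradient play in strongly monotone games where each player sees its neighbors' states with link-dependent delays of at most $\tau$. We ask whether constant latencies and packet dropouts of the same length restrict the step-size equally. For quadratic games, dropouts cost no more than latencies: on every interaction graph, the critical step-size has order $1/(\tau\sqrt\delta)$, where $\delta$ is the degeneracy of the graph. For smooth games the answer is negative. Consider any class of graphs that excludes a clique subdivision, and let $d$ be the largest number of players that can share arbitrarily many neighbors. The critical step-size has order $1/\omega_{d-1}(\tau)$ under latencies and $1/\omega_d(\tau)$ when dropouts are allowed, where $\omega_d(\tau)$ grows as $\tau$, $\tau\sqrt{\log\tau}$ and $\tau^{d/2}$ for $d\le1$, $d=2$ and $d\ge3$. The proofs combine a small-gain argument, discrete Sobolev inequalities and the construction of exact periodic orbits.

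## 1 Introduction

Players who compute an equilibrium over a network act on outdated information. A link with a constant latency delivers every message late. A link that drops packets delivers some messages on time, and the receiver holds the last one until another arrives. Convergence theory usually summarizes both by one number $\tau$, the largest age of any state in use.

Zhu and Frazzoli [18] make this identification explicitly. In their algorithm each player knows its own current state, receives the states of those rivals who enter its cost, and takes a projected gradient step. Their parameter $\tau_{\max}$ stands either for a transmission delay or for a number of consecutive dropouts. This suggests a question. Do the two mechanisms allow the same step-sizes, and which feature of the interaction graph decides?

*Literature review.* Let the game map be $\rho$-strongly monotone and $L$-Lipschitz, with $N$ players. The constant step-size result [18, Theorem 4.2] assumes $\tau<\rho/(4NL)$, which admits no positive integer delay because $\rho\le L$. For minimization, convergence under bounded delays and small step-sizes is classical [2, 15]. The graph-based condition of [3], where one block is updated per iteration, deteriorates with the square of the largest neighborhood size. Generalized games with delays and randomly activated players are treated in [4, 16]. Sufficient conditions for stability and for instability of a delayed scheme for quadratic games appear in [9].

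Another line of work delays the whole gradient by a common amount. It includes an $O(\tau^3\log(1/\epsilon))$ bound for strongly convex-concave problems [1], regret bounds in games [7], and the optimality of a penalty linear in $\tau$ for monotone variational inequalities [19]. The interaction graph plays no role there. For scalar delay equations, time variation lowers the stability threshold by a constant factor, from $\pi/2$ to $3/2$ [17]. We know of no earlier matching step-size bounds in terms of the interaction graph, and of no result that separates latencies from dropouts in their order in $\tau$.

*Contributions.* We determine the order of the critical step-size of [18, Algorithm 2] in two scenarios:

[Scenario One] Each link has a constant latency of at most $\tau$.

[Scenario Two] The delays vary arbitrarily between $0$ and $\tau$. This includes packet dropouts.

For quadratic games, both scenarios give the order $\rho/(L^2\tau\sqrt\delta)$ on every graph (Theorem 4.1). For smooth games the order is set by the number of hubs, and Scenario Two behaves like Scenario One with one more hub (Theorem 4.2). Periodic dropouts alone cause this loss. On planar graphs, for example, the order is $1/\tau$ under latencies and $1/(\tau\sqrt{\log\tau})$ under dropouts. We also characterize the graph classes on which a step-size proportional to $1/\tau$ is always safe (Corollary 5.1).

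The bounds in both theorems match in $\tau$. They also match in $L/\rho$, except for smooth games in Scenario Two, where a factor $(L/\rho)^{1/4}$ remains.

## 2 Problem formulation

### 2.1 Strongly monotone game on a graph

Let $\mathcal G$ be a finite simple undirected graph on the player set $V$, with at least one edge. Let $\mathcal N_i$ be the set of neighbors of $i$. Player $i$ chooses $x_i$ in a nonempty compact convex subset $X_i$ of a Euclidean space. Its cost $f_i$ depends only on $x_i$ and $(x_j)_{j\in\mathcal N_i}$. Put $X=\prod_iX_i$, $F_i=\nabla_{x_i}f_i$ and $F=(F_i)_{i\in V}$.

**Assumption 2.1.** The costs are smooth on the whole space. On $X$, the game map $F$ is $L$-Lipschitz and satisfies $\langle F(x)-F(y),x-y\rangle\ge\rho\|x-y\|^2$. Here $\rho>0$ and $\kappa\triangleq L/\rho\ge4$.

This assumption holds throughout. The game has a unique Nash equilibrium $\tilde x$, characterized by $\langle F(\tilde x),x-\tilde x\rangle\ge0$ for all $x\in X$ [8]. We call the game *quadratic* if $F$ is affine.

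### 2.2 The algorithm and its critical step-size

For a time vector $t\in\mathbb Z^V$, write $x[t]=(x_j(t_j))_{j\in V}$. At time $k$, player $i$ sees $x[t^i(k)]$, where
$$t^i_j(k)=k-\tau_{ij}(k),\qquad \tau_{ij}(k)\in\{0,\dots,\tau\},\qquad \tau\ge1.$$
We set $\tau_{ij}(k)=0$ for $j\notin\mathcal N_i$, in particular for $j=i$. In Scenario One, $\tau_{ij}$ does not depend on $k$.

From an arbitrary history $x(-\tau),\dots,x(0)\in X$, the players iterate
$$x_i(k+1)=\mathbb P_{X_i}\big[x_i(k)-\alpha\big(F_i(x[t^i(k)])+\varepsilon_i(k)\big)\big].\tag{1}$$
As in [18], $\mathbb P$ is the projection, and $\varepsilon_i(k)$ is the error of a central-difference estimate of $F_i$ whose perturbation size tends to zero. Thus $\varepsilon(k)\to0$. The error vanishes if $f_i$ is quadratic in $x_i$.

**Definition 2.1.** The *critical step-size* is the infimum of those $\alpha>0$ for which (1) fails to converge to $\tilde x$ for some game on $\mathcal G$ with constants $\rho,L$ and some choice of delays, perturbations and history. It is denoted by $\alpha_{\rm lat}(\mathcal G,\tau)$ in Scenario One and by $\alpha_{\rm var}(\mathcal G,\tau)$ in Scenario Two. A superscript $\rm q$ restricts the games to quadratic ones. For a nonempty class $\mathcal C$ of graphs, we take the infimum over $\mathcal G\in\mathcal C$.

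## 3 Preliminaries

### 3.1 Notations and notions

We write $A\lesssim B$ if $A\le CB$ for a constant $C$, and $A\asymp B$ if also $B\lesssim A$. Constants never depend on $\tau,\rho,L$. The all-ones vector is $\mathbf 1$, and $\mathbf 1_j$ is the $j$-th unit vector. Define
$$\omega_d(\tau)=\begin{cases}\tau,&d\le1,\\ \tau\sqrt{1+\log\tau},&d=2,\\ \tau^{d/2},&d\ge3,\end{cases}\qquad g_d(n)=\sum_{\xi\in\{0,\dots,n-1\}^d\setminus\{0\}}\frac1{\|\xi\|^2}.$$
The quantity $g_d(n)$ increases with $d$, and $g_0=0$. For $d\ge1$, grouping terms by $\|\xi\|_\infty$ gives $g_d(n)\asymp\sum_{l=1}^{n-1}l^{d-3}$. Hence, with constants depending on $d$,
$$\tau^2g_d(\tau+1)\asymp\tau^2g_d(2\tau+1)\asymp\omega_d(\tau)^2.\tag{2}$$

We use four notions about graphs.

- The *degeneracy* $\delta(\mathcal G)$ is the largest minimum degree of a subgraph. The vertices can be ordered so that each has at most $\delta(\mathcal G)$ earlier neighbors.
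- The *codegree* is the largest number of common neighbors of two distinct vertices.
- The *hub number* of a class $\mathcal C$ is the supremum of the integers $d\ge0$ such that, for every $m$, some member contains the complete bipartite graph $K_{d,m}$ as a subgraph.
- A *$(d,b)$-splitting* is a choice of sets $S_i\subseteq\mathcal N_i$ with $|S_i|\le d$ such that each vertex lies in $\mathcal N_i\setminus S_i$ for at most $b$ players $i$.

We rely on three published results.

**(F1)** [12, Corollary 1.6], which builds on [13]. For vectors $u_e\in\mathbb R^n$ there are signs $s_e=\pm1$ with $\|\sum_es_eu_eu_e^T\|\le4\|\sum_e(u_eu_e^T)^2\|^{1/2}$.

**(F2)** [14]. For every $r$ there is $p$ such that each graph with no subdivision of $K_r$ has a vertex order with $|R_j|\le p$ for all $j$. Here $R_j$ is the set of vertices, not later than $j$, that are adjacent to some later neighbor of $j$.

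**(F3)** [11]. A Lipschitz map from a subset of a Euclidean space to another Euclidean space extends to the whole space with the same Lipschitz constant.

**Lemma 3.1.** Suppose that no member of $\mathcal C$ contains a subdivision of $K_r$. Then the hub number $d$ is finite, and there is $b$ such that every member has a $(d,b)$-splitting.

**Proof:** For large $m$, $K_{r,m}$ contains a subdivision of $K_r$, so $d<r$. Choose $m$ such that no member contains $K_{d+1,m}$, and use the order in (F2). Every vertex has at most $p$ earlier neighbors, since they all lie in $R_j$ when $j$ is the last of them. Let $S_i$ consist of the first $d$ earlier neighbors of $i$, or all of them if there are fewer.

Suppose $j\in\mathcal N_i\setminus S_i$. At most $p$ such $i$ precede $j$. If $i$ follows $j$, then $S_i$ is a $d$-element subset of $R_j$, and $i$ is a common neighbor of the $d+1$ vertices $S_i\cup\{j\}$. So $b=p+2^pm$ works. $\bullet$

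For a function $h$ on a box of lattice points, let $\partial_jh(t)=h(t+\mathbf 1_j)-h(t)$ if $t+\mathbf 1_j$ is in the box, and $\partial_jh(t)=0$ otherwise. The next lemma is a form of the classical bound on the effective resistance of a grid; see [5].

**Lemma 3.2.** Let $h$ map $\{0,\dots,n-1\}^d$ to a Euclidean space, and let $t$ be uniform on this box. For any two points $p,p'$ of the box,
$$\|h(p)-h(p')\|^2\le2^dn^2g_d(n)\,\mathbb E\sum_j\|\partial_jh(t)\|^2.$$

**Proof:** The grid Laplacian has orthonormal eigenfunctions $\chi_\xi$ proportional to $\prod_j\cos(\pi\xi_j(t_j+\frac12)/n)$, for $\xi\in\{0,\dots,n-1\}^d$. They satisfy $\chi_\xi^2\le(2/n)^d$. The eigenvalues are $\lambda_\xi=\sum_j4\sin^2(\pi\xi_j/(2n))\ge4\|\xi\|^2/n^2$. Write $h=\sum_\xi\hat h_\xi\chi_\xi$. By the Cauchy–Schwarz inequality,
$$\|h(p)-h(p')\|^2\le\Big(\sum_{\xi\ne0}\frac{4(2/n)^d}{\lambda_\xi}\Big)\sum_\xi\lambda_\xi\|\hat h_\xi\|^2.$$
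The last sum equals $n^d\,\mathbb E\sum_j\|\partial_jh(t)\|^2$. $\bullet$

### 3.2 A small-gain criterion

We treat delays as a perturbation driven by the increments of the state, a standard device in control [10]. Extend the delays to $k<0$ by their values at $k=0$. For a sequence $(x(k))_{k\in\mathbb Z}$ in $X$, put
$$\Delta(k)=x(k+1)-x(k),\qquad h_i(t)=F_i(x[t]),\qquad e_i(k)=h_i(t^i(k))-h_i(k\mathbf 1).$$
The function $h_i$ depends only on the coordinates in $\mathcal N_i\cup\{i\}$. Since $X$ is a product set,
$$\sum_i\|h_i(t)-h_i(t')\|^2\le L^2\sum_j\|x_j(t_j)-x_j(t'_j)\|^2.\tag{3}$$

**Definition 3.1.** A number $\Gamma\ge\tau$ is a *gain* for the game and the delays if $\sum_k\|e(k)\|^2\le L^2\Gamma^2\sum_k\|\Delta(k)\|^2$ for every sequence in $X$ with finitely many nonzero increments.

**Proposition 3.1.** If $\Gamma$ is a gain and $0<\alpha\le\rho/(8L^2\Gamma)$, then (1) converges to $\tilde x$. If $\varepsilon\equiv0$, then $\|x(k)-\tilde x\|^2=O((1-\alpha\rho/2)^k)$.

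**Proof:** Define
$$u(k)=\|x(k)-\tilde x\|,\qquad\psi(k)=\langle F(\tilde x),x(k)-\tilde x\rangle\ge0,$$
and $w=F(x(k))-F(\tilde x)+e(k)+\varepsilon(k)$. The projection inequality reads
$$\langle\Delta(k)+\alpha F(\tilde x)+\alpha w,\;y-x(k+1)\rangle\ge0,\qquad y\in X.$$
Take $y=\tilde x$ and then $y=x(k)$, and use $-2\alpha\langle w,\Delta(k)\rangle\le\alpha^2\|w\|^2+\|\Delta(k)\|^2$. This gives
$$u(k+1)^2+2\alpha\psi(k+1)\le u(k)^2-2\alpha\langle w,x(k)-\tilde x\rangle+\alpha^2\|w\|^2,\tag{4}$$
$$\|\Delta(k)\|^2+2\alpha\psi(k+1)\le2\alpha\psi(k)+\alpha^2\|w\|^2.\tag{5}$$

Let $\beta=\rho/(8\alpha L^2)\ge\Gamma\ge1$ and $q=1-\alpha\rho/2$. Strong monotonicity, Lipschitz continuity and $(1+\beta)\alpha^2\le\alpha\rho/(4L^2)$ yield
$$-2\alpha\langle w,x(k)-\tilde x\rangle\le-\alpha\rho\,u(k)^2+\frac\alpha\rho\|e(k)+\varepsilon(k)\|^2,$$
$$(1+\beta)\alpha^2\|w\|^2\le\frac{\alpha\rho}2u(k)^2+\frac\alpha{2\rho}\|e(k)+\varepsilon(k)\|^2.$$
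Also $\beta/(1+\beta)\le1-1/(2\beta)\le q$. Add $\beta$ times (5) to (4). With $W=u^2+2\alpha(1+\beta)\psi$, we obtain
$$W(k+1)+\beta\|\Delta(k)\|^2\le qW(k)+\frac{3\alpha}\rho\big(\|e(k)\|^2+\|\varepsilon(k)\|^2\big).\tag{6}$$

For $0\le a\le T$, apply Definition 3.1 to the trajectory frozen before time $a-\tau$ and after time $T$:
$$\sum_{k=a}^T\|e(k)\|^2\le L^2\Gamma^2\sum_{l=a-\tau}^{T-1}\|\Delta(l)\|^2.$$
Sum these inequalities with weight $1$ for $a=0$ and weight $q^{-a}-q^{1-a}$ for $a\ge1$. The result is
$$\sum_{k=0}^Tq^{-k}\|e(k)\|^2\le L^2\Gamma^2q^{-\tau}\sum_{l=-\tau}^{T-1}q^{-l}\|\Delta(l)\|^2.$$
Here $q^\tau\ge1-\tau\alpha\rho/2\ge1/2$ and $6\alpha L^2\Gamma^2/\rho=3\Gamma^2/(4\beta)\le\beta$. So when (6) is multiplied by $q^{-k}$ and summed, the left side absorbs all increments with $l\ge0$. Therefore
$$W(T+1)\le C_0q^T+\frac{3\alpha}\rho\sum_{k=0}^Tq^{T-k}\|\varepsilon(k)\|^2,$$
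with $C_0$ independent of $T$. Both claims follow. $\bullet$

## 4 Critical step-sizes

In this section, lower bounds come from estimates of the gain, and upper bounds come from non-convergent orbits.

In the examples, actions lie in $\mathbb C\cong\mathbb R^2$, and $\mathrm i$ is the imaginary unit. Each $F_i$ has the form $r_ix_i+\phi_i(x_{-i})$ with $r_i>0$. This is the partial gradient of $f_i=\frac12r_i|x_i|^2+\operatorname{Re}(\bar x_i\phi_i)$, for which central differences are exact. Unused players have cost $\frac\rho2|x_i|^2$ and stay at zero. The sets $X_i$ are discs large enough to contain the orbit, and the history lies on the orbit. If $\alpha=\sin\theta/\sigma$, then every signal $x(k)=v\,\mathrm e^{\mathrm i\theta k}$ satisfies
$$\frac{x(k)-x(k+1)}\alpha=\sigma\Big(\tan\frac\theta2-\mathrm i\Big)x(k).\tag{7}$$

### 4.1 Quadratic games: the two scenarios agree

The affine case of the next lemma follows the decomposition of a matrix pattern into row-bounded and column-bounded parts, familiar from the theory of Schur multipliers [6]. The general case is used in Section 5.2.

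**Lemma 4.1.** Let $\mathcal G$ have degeneracy $\delta$ and codegree $m$. In Scenario Two, $2\tau\sqrt\delta$ is a gain for every quadratic game, and $2\tau\sqrt{\delta(2\delta m+1)}$ is a gain for every game.

**Proof:** Order the vertices so that each has at most $\delta$ earlier neighbors, and let $S_i$ be the set of earlier neighbors of $i$. This is a $(\delta,\delta)$-splitting. Fix $k$ and put $D_j=\sum_{l=k-\tau}^{k-1}\|\Delta_j(l)\|^2$.

We pass from $t^i(k)$ to $k\mathbf 1$ in two stages. First reset the coordinates outside $S_i$ to $k$. By (3), applied for each $i$ separately, the squared changes of the $h_i$ sum to at most $\delta\tau L^2\sum_jD_j$. Then reset the coordinates $j\in S_i$ one at a time, and call the resulting changes $u_{ij}$. Their sum has squared norm at most $\delta\sum_{j\in S_i}\|u_{ij}\|^2$.

Fix $j$ and let $I_j=\{i:j\in S_i\}$. Call $I\subseteq I_j$ *coherent* if there is one segment of time vectors, along which only $t_j\in[k-\tau,k]$ varies, such that each $u_{ij}$ with $i\in I$ is a difference of two values of $h_i$ on it. Applying (3) to the $\tau$ steps of that segment gives
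$$\sum_{i\in I}\|u_{ij}\|^2\le\tau L^2D_j.$$
If every $I_j$ is a union of $\chi$ coherent sets, summing over $j$ and $k$ shows that $\tau\sqrt\delta+\tau\sqrt{\delta\chi}$ is a gain.

If $F$ is affine, $u_{ij}$ does not depend on the other coordinates, so $\chi=1$. In general, draw an arc $i\to i'$ between distinct members of $I_j$ when $S_i\setminus\{j\}$ meets $\mathcal N_{i'}\cup\{i'\}$. A vertex $l\in S_i\setminus\{j\}$ creates at most $m$ such arcs, because $i'$ is either $l$ or a common neighbor of $j$ and $l$ other than $i$. Out-degrees are thus at most $\delta m$, so the underlying graph can be colored with $2\delta m+1$ colors. Within a color class, the coordinates in $S_i\setminus\{j\}$ affect no member other than $i$. They can therefore be prescribed for all members at once, with the remaining coordinates other than $j$ equal to $k$. Hence each class is coherent. $\bullet$

**Theorem 4.1.** For every graph $\mathcal G$ and every $\tau\ge1$, with absolute constants,
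$$\alpha^{\rm q}_{\rm lat}(\mathcal G,\tau)\asymp\alpha^{\rm q}_{\rm var}(\mathcal G,\tau)\asymp\frac{\rho}{L^2\tau\sqrt{\delta(\mathcal G)}}.$$

**Proof:** Write $\delta=\delta(\mathcal G)$. Proposition 3.1 and Lemma 4.1 give $\alpha^{\rm q}_{\rm var}\ge\rho/(16L^2\tau\sqrt\delta)$. Since $\alpha^{\rm q}_{\rm var}\le\alpha^{\rm q}_{\rm lat}$, it remains to build an orbit with constant latencies.

Take a subgraph with symmetric real edge weights $a_{ij}$. Give some edges, called *slow*, latency $\tau$ in both directions, and give the others latency zero. For $\sigma>0$ and $0<\theta<\pi/(2\tau)$, define
$$v_i^2=\sum_ja_{ij}\cos(\theta\tau_{ij}),\qquad H_{ij}=\frac{a_{ij}}{v_iv_j},\qquad r_i=\sigma\tan\frac\theta2+\frac{\sigma\sin(\theta\tau)}{v_i^2}\sum_{j:\,ij\text{ slow}}a_{ij}.$$
The choices below make $v_i^2>0$. Let $F_i(x)=r_ix_i-\mathrm i\sigma\sum_jH_{ij}x_j$. For $x_i(k)=v_i\mathrm e^{\mathrm i\theta k}$, substitution gives $F_i(x[t^i(k)])=\sigma(\tan\frac\theta2-\mathrm i)x_i(k)$. By (7), this is a non-convergent orbit for $\alpha=\sin\theta/\sigma$. Since $\mathrm iH$ is skew-Hermitian, Assumption 2.1 holds provided that
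$$\min_ir_i\ge\rho,\qquad\max_ir_i+\sigma\|H\|\le L.\tag{8}$$

*Case $\delta<10^9$.* Use a single slow edge of weight one. Let $\sigma=L/2$, and choose $\theta$ with $\tan\frac\theta2+\tan(\theta\tau)=2/\kappa$. Then $r_i=\rho$ and $\|H\|=1/\cos(\theta\tau)\le\sqrt5/2$, so (8) holds. Moreover $\alpha\le4\rho/(L^2\tau)$.

*Case $\delta\ge10^9$.* Use a subgraph whose degrees $\nu_i$ are all at least $\delta$. For an edge $e=ij$, let
$$u_e=\delta^{1/4}\big(\nu_i^{-1/2}\mathbf 1_i+\nu_j^{-1/2}\mathbf 1_j\big).$$
Then $\|u_e\|^2\le2/\sqrt\delta$ and $\|\sum_eu_eu_e^T\|\le2\sqrt\delta$. By (F1) there are signs with $\|\sum_es_eu_eu_e^T\|\le8$. The diagonal and off-diagonal parts of this matrix give
$$\sqrt\delta\,\Big|\sum_js_{ij}\Big|\le8\nu_i,\qquad\Big\|\Big(\frac{\sqrt\delta\,s_{ij}}{\sqrt{\nu_i\nu_j}}\Big)\Big\|\le16,$$
where entries on non-edges are zero.

On the edges put $a_{ij}=100+\sqrt\delta\,s_{ij}$, and declare those with $s_{ij}=1$ slow. The number $\nu_i^+$ of slow edges at $i$ lies in $[0.49\nu_i,0.51\nu_i]$, and $\sum_ja_{ij}\in[92\nu_i,108\nu_i]$. Let
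$$R=100+\sqrt\delta,\qquad\sigma=L/4,\qquad\sin(\theta\tau)=\frac{1000}{\kappa R}.$$
Then $(1-\cos(\theta\tau))R\nu_i^+\le250^2\nu_i^+/R\le2\nu_i$, so $v_i^2\in[90\nu_i,108\nu_i]$. The normalized adjacency matrix has norm one, and hence $\|H\|\le116/90$. Finally,
$$r_i=\sigma\tan\frac\theta2+250\rho\,\frac{\nu_i^+}{v_i^2}\in[\rho,2\rho],$$
because the first term is at most $\sigma\sin(\theta\tau)=250\rho/R$. Thus (8) holds, and $\alpha\le\theta/\sigma\le2000\pi\rho/(L^2\tau\sqrt\delta)$. $\bullet$

### 4.2 Smooth games: the two scenarios differ by one hub

A player who listens to $d$ hubs evaluates its gradient somewhere in a $d$-dimensional grid of past states. Different players can have nonlinear responses concentrated at different grid points without enlarging $L$. Lemma 3.2 limits the total effect. Under constant latencies, each view advances by one slice of the grid per step, and summing over time removes one dimension. A dropout lets the view stay in place.

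**Proposition 4.1.** Suppose $\mathcal G$ has a $(d,b)$-splitting. There is a constant $C_d$ such that every game has the gain

- $C_d\big(\tau\sqrt{b+1}+\omega_{d-1}(\tau)\big)$ in Scenario One;
- $C_d\big(\tau\sqrt{b+1}+\omega_d(\tau)\big)$ in Scenario Two.

**Proof:** Let $n=2\tau+1$ and $Q_r=\{r-2\tau,\dots,r\}^V$. Write $\mathbb E_r$ for the average over $t\in Q_r$. Put
$$D_j(r)=\sum_{l=r-2\tau}^{r-1}\|\Delta_j(l)\|^2,\qquad D(r)=\sum_jD_j(r),$$
$$A_i(r)=nL^2\sum_{j\in(\mathcal N_i\cup\{i\})\setminus S_i}D_j(r),\qquad B_i(t)=\sum_j\|\partial_jh_i(t)\|^2,$$
where $\partial_j$ is taken in $Q_r$. The splitting property, together with (3) applied to $t$ and $t+\mathbf 1_j$, gives
$$\sum_iA_i(r)\le(b+1)nL^2D(r),\qquad\sum_i\mathbb E_rB_i\le\frac{L^2D(r)}n,\qquad\sum_rD(r)=2\tau\sum_k\|\Delta(k)\|^2.\tag{9}$$

Let $\bar h_i$ be the average of $h_i$ over the coordinates outside $S_i$. By (3), $\|h_i-\bar h_i\|^2\le A_i(r)$ on $Q_r$. The function $\bar h_i$ has at most $d$ variables. Lemma 3.2 and Jensen's inequality therefore give, for $p,p'\in Q_r$,
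$$\|h_i(p)-h_i(p')\|^2\le6A_i(r)+3\cdot2^dn^2g_d(n)\,\mathbb E_rB_i.\tag{10}$$
If $p_j=p'_j=l$ for some $j\in S_i$, we can apply the lemma on the slice $t_j=l$ instead:
$$\|h_i(p)-h_i(p')\|^2\le6A_i(r)+3\cdot2^dn^2g_{d-1}(n)\,\mathbb E_r[B_i\mid t_j=l].\tag{11}$$

*Scenario Two.* Use (10) with $r=k$, $p=t^i(k)$ and $p'=k\mathbf 1$. Sum over $i$ and $k$, and apply (9) and (2). This also settles Scenario One when $d=0$.

*Scenario One, $d\ge1$.* If $S_i=\emptyset$, then $\bar h_i$ is constant and $\|e_i(k)\|^2\le4A_i(k)$. Otherwise fix $j\in S_i$, put $l_i(k)=k-\tau_{ij}$, and write
$$e_i(k)=\big[h_i(t^i(k))-h_i(l_i(k)\mathbf 1)\big]+\big[h_i(l_i(k)\mathbf 1)-h_i(k\mathbf 1)\big].$$
The second bracket has squared norm at most $\tau\sum_{l=k-\tau}^{k-1}\|F_i(x(l+1))-F_i(x(l))\|^2$. Summed over $i$ and $k$, this is at most $\tau^2L^2\sum_k\|\Delta(k)\|^2$.

The first bracket satisfies (11) for each $r\in\{k,\dots,k+\tau\}$. Average over these $r$ and sum over $k$. For fixed $r$, the values $l_i(k)$ are distinct, because the latency is constant. Thus
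$$\frac1{\tau+1}\sum_{k=r-\tau}^r\mathbb E_r[B_i\mid t_j=l_i(k)]\le\frac n{\tau+1}\mathbb E_rB_i\le2\,\mathbb E_rB_i.$$
The squared norms of the first brackets consequently sum to at most
$$\sum_r\sum_i\big(6A_i(r)+6\cdot2^dn^2g_{d-1}(n)\,\mathbb E_rB_i\big).$$
Now (9) and (2) complete the proof. $\bullet$

We next show that strongly monotone games realize these losses.

**Proposition 4.2.** Let $d\ge2$, and suppose $\mathcal G$ contains $K_{d,(\tau+1)^d}$. With constants depending only on $d$,
$$\alpha_{\rm lat}(\mathcal G,\tau)\lesssim\frac\rho{L^2\omega_{d-1}(\tau)},\qquad\alpha_{\rm var}(\mathcal G,\tau)\lesssim\frac{\kappa^{1/4}\rho}{L^2\omega_d(\tau)}.$$
When $\tau$ is large in terms of $d$ and $\kappa$, the second bound is attained by periodic dropouts, with every delivered packet arriving at once.

**Proof:** Let $n=\tau+1$. We use $d$ hubs with actions $y_1,\dots,y_d$, and $m=|\Omega|$ of their common neighbors, called leaves, with actions $z_s$ for $s\in\Omega$. Hubs see leaves without delay. For $t\in\mathbb Z^d$, write $\hat t=(t_1,t_2-t_1,\dots,t_d-t_1)$.

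*Step 1: the delays.*

- In Scenario One, let $\Omega=\{0\}\times\{0,\dots,\tau\}^{d-1}$. Leaf $s$ sees hub $j$ with latency $\tau-s_j$.
- In Scenario Two, let $\Omega=\{0,\dots,\tau\}^d$. Leaf $s$ receives the current state of hub $1$ at the times congruent to $s_1$ modulo $n$. It receives that of hub $j\ge2$ at the times congruent to $s_1+s_j$. All other packets from the hubs are dropped.

In both cases, the vector $t$ of hub times seen by leaf $s$ always lies in $\mathcal T=\{t\in\mathbb Z^d:\max_jt_j-\min_jt_j\le\tau\}$ and satisfies
$$\xi\cdot(\hat t-s)\equiv0\pmod n\qquad\text{for all }\xi\in\Omega.\tag{12}$$
The averages $\eta_j=m^{-1}\sum_s\mathrm e^{-\mathrm i\theta\tau_{sj}(k)}$ do not depend on $k$, for any $\theta$. In Scenario Two this holds because $\tau_{sj}(k)$ is uniform on $\{0,\dots,\tau\}$ as $s$ varies.

*Step 2: the parameters.* For $\xi=(\xi_1,\xi')\in\Omega\setminus\{0\}$, put
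$$w_\xi=\frac1{\kappa\xi_1^2+\|\xi'\|^2},\qquad g=\sum_{\xi\in\Omega\setminus\{0\}}w_\xi.$$
In Scenario One, $g=g_{d-1}(n)$. In Scenario Two, group the values of $\xi_1$ into consecutive blocks of length $\lceil\sqrt\kappa\rceil$, for each $\xi'\ne0$. This gives $g_d(n)-g_1(n)\le\lceil\sqrt\kappa\rceil g$. Since $g_d\ge2g_1$, we get $g\ge g_d(n)/(4\sqrt\kappa)$.

By (2), it suffices to find a non-convergent orbit with $\alpha\lesssim\rho/(L^2\tau\sqrt g)$. Let $M$ be a constant depending only on $d$, to be fixed in Step 5. If $g<M^2$, Theorem 4.1 supplies the orbit. So assume $g\ge M^2$, which holds for all large $\tau$ in Scenario Two.

Choose a multiple $P$ of $n$ such that $\theta=2\pi/P$ satisfies
$$\frac M{2\kappa\sqrt g}\le\theta\tau\le\frac M{\kappa\sqrt g}\le\frac1\kappa.\tag{13}$$
This is possible because $\theta\tau\ge\pi$ for $P=n$, and passing to the next multiple at most halves $\theta$. Set $\sigma=L/8$ and $\alpha=\sin\theta/\sigma$. Then $\alpha\le8M\rho/(L^2\tau\sqrt g)$.

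*Step 3: the game.* Let $Y=d^{-1/2}\sum_jy_j$ and $Z=m^{-1/2}\sum_sz_s$. Let $y^\perp,z^\perp$ be the components of $y,z$ orthogonal to the constant vectors. Define the Euclidean norm $\|y\|_*^2=\|y^\perp\|^2+|Y|^2/\kappa$. With $\lambda=\sigma(1+\mathrm i)$, set
$$F_j=(2\rho+\sigma)y_j-\frac{\lambda Z}{\sqrt d},\qquad F_s=(2\rho+\sigma)z_s-\frac{\lambda Y}{\sqrt m}+\Phi_s(y).$$
The map $\Phi$ will be smooth and will satisfy
$$\sum_s\Phi_s=0,\qquad\|\Phi(y)-\Phi(y')\|\le\sigma\|y-y'\|_*.\tag{14}$$

These properties imply Assumption 2.1. Indeed, the linear part $J$ of $F$ has norm at most $2\rho+3\sigma$, so $F$ has Lipschitz constant at most $2\rho+4\sigma\le L$. If $x=(y,z)$ is the difference of two joint states, then
$$\langle Jx,x\rangle=2\rho\|x\|^2+\sigma\big(\|y^\perp\|^2+\|z^\perp\|^2+|Y-Z|^2\big).$$
The contribution of $\Phi$ to the monotonicity inequality has absolute value at most
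$$\sigma\|y\|_*\|z^\perp\|\le\frac\sigma2\big(\|y^\perp\|^2+\|z^\perp\|^2\big)+\frac\rho{16}|Y|^2.$$
So $F$ is $\rho$-strongly monotone.

*Step 4: the orbit.* Let $y_j(k)=\mathrm e^{\mathrm i\theta k}/\sqrt d$. On the finite set $\{y[t]:t\in\mathcal T\}$, prescribe
$$\Phi_s(y[t])=\frac{\gamma\,\mathrm e^{\mathrm i\theta t_1}}{\sqrt m}\sum_{\xi\in\Omega\setminus\{0\}}w_\xi\,\mathrm e^{2\pi\mathrm i\,\xi\cdot(\hat t-s)/n},\tag{15}$$
where $\gamma\in\mathbb C$ is chosen below. Step 5 shows that this prescription is consistent and extends to a map satisfying (14).

Given the motion of the hubs, each leaf obeys a scalar linear recursion with a $P$-periodic input. Its multiplier is $1-\alpha(2\rho+\sigma)$, and $0<\alpha(2\rho+\sigma)\le5\theta<2$. Let $z_s(k)$ be its unique $P$-periodic solution.

By (12), the sum in (15) equals $g$ at every view of leaf $s$. With $\eta=d^{-1}\sum_j\eta_j$, summing the leaf recursions gives
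$$\frac{Z(k)-Z(k+1)}\alpha=(2\rho+\sigma)Z(k)-(\lambda\eta-\gamma g\eta_1)\mathrm e^{\mathrm i\theta k}.$$
Put $\mu=2\rho-\sigma\tan\frac\theta2$. By (7) and uniqueness of the periodic solution,
$$(\lambda+\mu)Z(k)=(\lambda\eta-\gamma g\eta_1)\mathrm e^{\mathrm i\theta k}.$$
Again by (7), the hubs obey (1) exactly when $\lambda Z(k)=(\lambda+\mu)\mathrm e^{\mathrm i\theta k}$. Both relations hold if
$$\gamma g\eta_1=\lambda(\eta-1)-2\mu-\mu^2/\lambda.$$
We have $|\eta_j-1|\le\theta\tau\le1/4$ and $|\mu|\le2\rho+\sigma\theta\le5\sigma$. So this equation defines $\gamma$, and
$$|\gamma|\,g\lesssim\rho+L\theta\tau.\tag{16}$$

*Step 5: extension of $\Phi$.* Both $y[t]$ and the right side of (15) are invariant under $t\mapsto t+P\mathbf 1$. Take $t,u\in\mathcal T$ and write $\hat t-\hat u=a=(a_1,a')$. We may assume $\theta|a_1|\le\pi$. Let $\Lambda=\|y[t]-y[u]\|_*$.

Comparing first coordinates gives $\frac2\pi\theta|a_1|\le\sqrt{d\kappa}\,\Lambda$. For $j\ge2$, the quantity
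$$\sqrt d\,\big(y_j(t_j)-y_1(t_1)\big)=\mathrm e^{\mathrm i\theta t_1}\big(\mathrm e^{\mathrm i\theta\hat t_j}-1\big)$$
depends only on $y[t]^\perp$. Comparing its values at $t$ and $u$ gives
$$\tfrac2\pi\theta|a_j|-\theta|a_1|\,\theta\tau\le\sqrt{2d}\,\Lambda.$$
Since $\theta\tau\le1/\kappa$, we conclude that
$$\theta^2\big(a_1^2/\kappa+\|a'\|^2\big)\lesssim\Lambda^2.\tag{17}$$

The vectors $(m^{-1/2}\mathrm e^{-2\pi\mathrm i\xi\cdot s/n})_{s\in\Omega}$, for $\xi\in\Omega$, are orthonormal, and $\xi=0$ gives the constant one. Hence the values (15) sum to zero over $s$. Using $\theta n/(2\pi)\le\kappa^{-1/2}$, we also obtain
$$\begin{aligned}\|\Phi(y[t])-\Phi(y[u])\|^2&\le|\gamma|^2\frac{4\pi^2}{n^2}\sum_{\xi\neq0}w_\xi^2\Big((\xi_1+\kappa^{-1/2})|a_1|+\|\xi'\|\|a'\|\Big)^2\\&\le\frac{16\pi^2|\gamma|^2g}{n^2}\big(a_1^2/\kappa+\|a'\|^2\big).\end{aligned}$$
The second line uses the Cauchy–Schwarz inequality and $\kappa(\xi_1+\kappa^{-1/2})^2+\|\xi'\|^2\le4/w_\xi$.

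By (17), (16) and (13), the prescription is well defined, and its Lipschitz constant for $\|\cdot\|_*$ is at most
$$\frac{C}{\sqrt g}\Big(\frac\rho{\theta\tau}+L\Big)\le\frac{3CL}M.$$
Here $C$ depends only on $d$ and not on $M$. Take $M=48C$, so that the Lipschitz constant is at most $\sigma/2$.

Extend $\Phi$ as a constant on a $\|\cdot\|_*$-ball around each prescribed point, with radius one quarter of the least distance between these points. The result is $\sigma$-Lipschitz. Extend it by (F3) to a map from $\mathbb C^d$ into the zero-sum subspace. Then convolve with a smooth probability density supported in a centered ball of the same radius. The resulting map is smooth and satisfies (14) and (15). Step 4 now gives a non-constant periodic orbit of (1). $\bullet$

The main result follows.

**Theorem 4.2.** Suppose the following hold:

(A1) for some $r$, no member of $\mathcal C$ contains a subdivision of $K_r$;

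(A2) the hub number of $\mathcal C$ is $d$.

Then, for all $\tau\ge1$ and with constants depending only on $\mathcal C$,
$$\alpha_{\rm lat}(\mathcal C,\tau)\asymp\frac\rho{L^2\,\omega_{d-1}(\tau)},\qquad\frac\rho{L^2\,\omega_d(\tau)}\lesssim\alpha_{\rm var}(\mathcal C,\tau)\lesssim\frac{\kappa^{1/4}\rho}{L^2\,\omega_d(\tau)}.$$
If $d\ge2$ and $\tau$ is large in terms of $d$ and $\kappa$, periodic dropouts alone attain the last bound.

**Proof:** Lemma 3.1 gives a $(d,b)$-splitting of every member, with $b$ depending only on $\mathcal C$. Propositions 4.1 and 3.1 then give the lower bounds. The upper bounds follow from Theorem 4.1 if $d\le1$, and from Proposition 4.2 if $d\ge2$. $\bullet$

## 5 Discussions

### 5.1 Comparison of the two scenarios

The table lists the order of the reciprocal critical step-size, for fixed $\rho$ and $L$. No entry depends on the number of players.

| Class of graphs | Hub number | Quadratic games | Smooth games, Scenario One | Smooth games, Scenario Two |
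|---|---|---|---|---|
| Forests, outerplanar graphs | $1$ | $\tau$ | $\tau$ | $\tau$ |
| Planar graphs | $2$ | $\tau$ | $\tau$ | $\tau\sqrt{\log\tau}$ |
| Planar graphs plus one player adjacent to all | $3$ | $\tau$ | $\tau\sqrt{\log\tau}$ | $\tau^{3/2}$ |
| Treewidth at most $w$, for $w\ge4$ | $w$ | $\tau$ | $\tau^{(w-1)/2}$ | $\tau^{w/2}$ |

From two hubs onward, a step-size that is safe for all constant latencies can be too large for dropouts by an unbounded factor. The quadratic column shows that an analysis of linearized games cannot detect this.

### 5.2 Discussion on condition (A1)

Condition (A1) covers every proper minor-closed class and every class of bounded degree. Two questions can be settled without it.

**Corollary 5.1.** Fix $\rho$ and $L$, and let $\mathcal C$ be any class of graphs.

(P1) For each $\tau\ge1$, $\alpha_{\rm var}(\mathcal C,\tau)>0$ if and only if $\mathcal C$ has bounded degeneracy.

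(P2) $\inf_{\tau\ge1}\tau\,\alpha_{\rm var}(\mathcal C,\tau)>0$ if and only if $\mathcal C$ has bounded degeneracy and bounded codegree.

**Proof:** Bounded degeneracy is necessary in both parts by Theorem 4.1. It provides $(\delta,\delta)$-splittings, so Propositions 4.1 and 3.1 give (P1). If the codegree is unbounded, Proposition 4.2 applies with $d=2$ for every $\tau$, and $\tau\,\alpha_{\rm var}(\mathcal C,\tau)\to0$. If both parameters are bounded, apply Lemma 4.1 and Proposition 3.1. $\bullet$

Every graph on $N$ players has a $(0,N-1)$-splitting, and $\delta(K_N)=N-1$. So the critical step-size over all $N$-player games has order $\rho/(L^2\tau\sqrt N)$ in both scenarios. This replaces conditions (B1) and (B3) of [18, Theorem 4.2] by one condition of optimal order that allows every $\tau$.

### 5.3 Avoiding the loss with longer packets

Suppose each packet carries a time stamp and the sender's last $\tau+1$ states. Every player can then use $x_j(k-\tau)$ for all its neighbors, even when it has newer values. Comparing each view with $x(k-\tau)$ gives $\|e(k)\|\le2L\|x(k)-x(k-\tau)\|$. Hence $2\tau$ is a gain, and $\alpha=\rho/(16L^2\tau)$ is safe on every graph. The losses beyond the order $\tau$ are therefore caused by the disagreement between the players' views.

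### 5.4 Future directions

The factor $\kappa^{1/4}$ in Theorem 4.2 remains open, as does the exact order for general classes violating (A1). Our examples are worst-case: they choose the history and the dropout schedule, and those of Proposition 4.2 use up to $(\tau+1)^d$ leaves. Independent random dropouts may allow larger step-sizes.

## 6 Conclusions

We have related the critical step-size of delayed projected gradient play to the interaction graph. For quadratic games it is determined by the degeneracy, whether or not the delays vary. For smooth games on classes excluding a clique subdivision, its order in $\tau$ is determined by the hub number, and packet dropouts cost one more hub than constant latencies.
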